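# The Price of Invariance: A Sharp Threshold for Non-Backtracking Message Passing in Chronologically Split Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much test performance a graph network must give up to keep its hidden representations invariant across a chronological split. We work on the tree limit of a sparse temporal block model with symmetric classes and an unbounded past. The networks are non-backtracking, have no self-connections, and take features and timestamps as inputs. Their width, depth and update rules are arbitrary.

Suppose that at every layer a training node's representation carries at most $\Lambda$ times the $\chi^2$-information of a test node's. For continuous timestamps, we prove that such networks can lift arbitrarily weak features to a constant advantage when the Kesten–Stigum ratio exceeds $1+\Lambda^{-2}$, and cannot when it is smaller. This holds for every symmetric decay profile and every number of classes. Exact layerwise invariance therefore doubles the classical threshold. Below the threshold we find the optimal weak-feature gain in closed form. We also give examples in which any prescribed relaxation of $\Lambda$ raises the best accuracy from nearly zero to nearly one. For linear networks with affine read-outs, the same threshold follows from conditions on two moments alone.

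## 1 Introduction

In node classification under a chronological split, a model is trained on old nodes and tested on the newest ones. An old node has neighbors in both its past and its future, while a test node has no future neighbors. Message passing turns this asymmetry into a distribution shift, even when features and labels are stationary.

IMPaCT (Anonymous) responds by imposing invariance one layer at a time. Its methods PMP and MMP align class-conditional means, and PNY and JJNorm also align covariances. Its theory bounds the remaining shift from above. One could try to improve on it by aligning more moments, or whole distributions, at every layer.

We show how far this program can go. IMPaCT's analysis treats the representations of neighbors as independent. For networks in which that holds, amplifying weak features can require a definite amount of shift, and we compute that amount exactly.

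Table 1 illustrates the answer. Here $R$ is the Kesten–Stigum ratio of the graph, and $\Lambda$ bounds the ratio of training to test information at each layer. The gain is the best ratio of test information to feature information as the features become weak.

**Table 1:** Values given by Theorem 4.1. With no constraint, the threshold is $R=1$.

| Allowed imbalance $\Lambda$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Threshold on $R$ | $2$ | $5/4$ | $10/9$ | $17/16$ |
| Optimal gain at $R=1.1$ | $20/9$ | $20/3$ | $60$ | unbounded |

**Contributions.** For the model and networks of Section 3.2, we prove the following.

(a) The threshold is exactly $1+\Lambda^{-2}$. Belief propagation with age-dependent dropout attains it, and also attains the optimal weak-feature gain below it.

(b) Two arbitrarily close values of $\Lambda$ can separate almost zero accuracy from almost perfect accuracy.

(c) For linear networks with aligned means and standard deviations matched within a factor $\alpha$, the threshold for affine read-outs is $1+\alpha^{-4}$.

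(d) For integer timestamps with geometric decay $\gamma$, the threshold lies between $1+\gamma\Lambda^{-2}$ and $1+\frac{(1+\gamma)^2}{4}\Lambda^{-2}$.

## 2 Related Work

### 2.1 Graph Neural Networks

Message passing on sparse block models is governed by the ratio of Kesten & Stigum (1966). Janson & Mossel (2004) showed that it decides reconstruction from very noisy observations on trees. Heimlicher et al. (2012) gave its form for labelled edges. Chen et al. (2019) built GNNs on the non-backtracking operator, and Baranwal (2026) related the ratio to the value of depth. Ghasemian et al. (2016) studied thresholds when labels evolve over time. None of these works imposes invariance on intermediate representations.

### 2.2 Domain Adaptation

Zhao et al. (2019; 2020) proved lower bounds on the error of invariant representations. Their bounds come from dependence between label and domain, and give no obstruction when the label distribution is the same in all domains. In our setting the joint law of label and feature is the same at all times. The cost comes instead from imposing invariance repeatedly.

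### 2.3 Prior Studies

The closest works are IMPaCT and STAMP (Park et al., 2024). STAMP bounds the Wasserstein shift of first-layer messages and reports minimax optimality. Zhu et al. (2023) study conditional shift on graphs. We know of no earlier threshold under a layerwise invariance constraint.

Our proofs adapt three known ideas.

- The upper bound in Lemma A.1 is a Poisson version of the local subadditivity of $\chi^2$-information of Gu & Polyanskiy (2023). We prove it without symmetry assumptions on the representations.
- The lower bound in Lemma A.1 is the usual second moment argument (Evans et al., 2000).
- Lemma A.2 uses an area identity for even kernels, of the kind used in radiative transfer (Frisch & Frisch, 1975) and spatial coupling (Kudekar et al., 2012). With its cap removed, that lemma reduces to the generating function $(1-r)^{-1/2}$ of Sparre Andersen (1954).

## 3 Method Explanation

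### 3.1 Motivation

A test node sees only older nodes, so it has half the neighborhood of a node deep in the past. Its neighbors can make up for this, because they see more and can hold better representations than it does. Invariance forbids that advantage. At best, each layer then multiplies weak information by $R/2$ rather than $R$. The question is how much of the loss a limited advantage can recover.

### 3.2 Problem Setting

A node with timestamp $t$ has *age* $x=t_{\max}-t\in[0,\infty)$. Test nodes have age $0$. Encode a label $y\in[q]$, $q\ge2$, as $S_y=\sqrt q\,(e_y-\mathbf 1/q)$. Then
$$\langle S_y,S_{\tilde y}\rangle=q\,\mathbb 1\{y=\tilde y\}-1,\qquad \tfrac1q\textstyle\sum_yS_yS_y^\top=\Pi,$$
where $\Pi$ is the projection onto $\mathbf 1^\perp$.

*Assumption 1.* Labels are uniform at every age.

*Assumption 2.* The law of a node's feature $\xi\in\mathbb R^q$ depends only on its label. It is *symmetric*: permuting the labels permutes the coordinates in law. An example is $\xi=\mu e_y+N(0,I)$.

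*Assumption 3.* The labels and ages $(\tilde y,\tilde x)$ of the neighbors of a node $(y,x)$ form a Poisson process on $[q]\times[0,\infty)$ with intensity
$$g(y,\tilde y,\tau)=\frac{d(\tau)}q\big(1+\theta(\tau)\langle S_y,S_{\tilde y}\rangle\big),\qquad\tau=\tilde x-x.$$
Here $d\ge0$ is even and integrable, and $\theta$ is even with values in $[-\frac1{q-1},1]$.

These are class-symmetric forms of IMPaCT's three assumptions. Define
$$R=\int_{\mathbb R}d(\tau)\theta(\tau)^2\,\mathrm d\tau,\qquad p=\frac{d\,\theta^2}{R},\qquad Pf(x)=\int_0^\infty p(x-\tilde x)f(\tilde x)\,\mathrm d\tilde x.$$
We assume $R>0$.

**Definition 3.1.** A *network* of depth $K$ sets $X^{(0)}=\xi$ and
$$X^{(k+1)}=\Phi_k\big(x,\ \xi,\ \{(x_i,X_i^{(k)})\}_i,\ \omega\big),\qquad k<K.\tag{1}$$
The index $i$ runs over neighbors, $\omega$ is independent randomness, and $\Phi_k$ is any measurable map. Given the labels and ages of the node and its neighbors, $\xi$ and the $X_i^{(k)}$ are independent. Each $X_i^{(k)}$ has the law $Q^{(k)}_{y_i,x_i}$ of a layer-$k$ representation with that label and age.

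Recursion (1) is non-backtracking message passing on the limiting tree. A node may reread its own feature at each layer, but not its own previous representation.

**Definition 3.2.** The *information* in a representation $X$ of a node with label $Y$ is
$$J(X)=\frac{\mathbb E\,\|\mathbb E[S_Y\mid X]\|^2}{q-1}\in[0,1].$$
Write $J_k(x)$ for its value at layer $k$ and age $x$, and assume $\varepsilon=J(\xi)>0$. For $\Lambda\ge1$, a network is *$\Lambda$-balanced* if
$$J_k(x)\le\Lambda J_k(0)\qquad\text{for all }k\le K,\ x\ge0.$$
Let $J^*(\Lambda)$ be the supremum of $J_K(0)$ over $\Lambda$-balanced networks of all depths.

The quantity $J$ is normalized $\chi^2$-information, the fraction of label variance explained by the best probe. If $\pi$ is the posterior, then $\sum_y\pi_y^2\le\max_y\pi_y\le 1/q+\|\pi-\mathbf 1/q\|$. Hence the best accuracy obtainable from $X$ satisfies
$$\tfrac1q+\tfrac{q-1}qJ\ \le\ \mathrm{accuracy}\ \le\ \tfrac1q+\sqrt J.\tag{2}$$

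### 3.3 Outline

Section 4 treats arbitrary update rules. Section 5 treats linear rules under moment conditions. Section 6 examines integer timestamps and self-connections. Proofs that are only sketched in the main text are given in full in the appendix.

## 4 Limits of distribution alignment

### 4.1 Capped Belief Propagation: CBP

Let $H_0=\mathbb E[S_Y\mid\xi]$. For neighbor $i$, let $\theta_i=\theta(x_i-x)$, and let $H_i$ be the posterior mean of $S_{y_i}$ given $X_i^{(k)}$ and $x_i$. The posterior of $Y$ given the whole input of (1) is proportional to
$$L_y=(1+\langle S_y,H_0\rangle)\prod_{i\ge1}(1+\theta_i\langle S_y,H_i\rangle).\tag{3}$$
Let $\tilde H$ be the resulting posterior mean of $S_Y$, and let $\tilde J_{k+1}(x)$ be its information.

**Definition 4.1.** At age $x$, *CBP* outputs $\tilde H$ with probability $\min\{1,\Lambda\tilde J_{k+1}(0)/\tilde J_{k+1}(x)\}$, and outputs $0$ otherwise.

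Dropout multiplies information by the retention probability, so
$$J_{k+1}(x)=\min\{\tilde J_{k+1}(x),\ \Lambda\tilde J_{k+1}(0)\}.\tag{4}$$
Thus CBP is $\Lambda$-balanced and never drops a test node. It has width $q$, and its representations are symmetric.

### 4.2 The sharp threshold

Put $R_c=1+\Lambda^{-2}$. For $R<R_c$, define
$$\chi(R,\Lambda)=\max_{1\le\lambda\le\Lambda}\frac{2\lambda}{1+(1-R)\lambda^2}.$$
The maximizer is $\lambda=\min\{\Lambda,(1-R)_+^{-1/2}\}$, with the convention $1/0=\infty$.

**Theorem 4.1.** *Under Assumptions 1–3, the following hold for the networks of Definition 3.1.*

*(a) If $R<R_c$, then*
$$J^*(\Lambda)=\big(\chi(R,\Lambda)+o(1)\big)\,\varepsilon\qquad\text{as }\varepsilon\to0.$$
*The convergence is uniform over models with the same $q$ and $R$, and CBP attains this value. In particular, every $\Lambda$-balanced network has test accuracy at most $1/q+O(\sqrt\varepsilon)$.*

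*(b) If $R>R_c$, put $\kappa=1-\sqrt{R_c/R}$. For every $\varepsilon>0$ and $K\ge\kappa^{-1}\log(1/\varepsilon)$, CBP has*
$$J_K(0)\ge\kappa/\Lambda.$$
*If also $|\theta|\le1/q$, one more layer gives test error at most $q\,e^{-q\kappa/(32\Lambda)}$.*

**Sketch of proof.** While information is small, the best possible layer maps the profile $J_k$ to $\varepsilon+RPJ_k$, up to a factor close to one. If information never exceeds $b$, the extremal profile therefore solves $u=\min\{b,\varepsilon+RPu\}$.

The solution depends on $p$, but its value at age zero does not. When the cap is reached at a positive age,
$$u(0)^2=2\varepsilon b+(R-1)b^2.$$
Balance requires $b\le\Lambda u(0)$. For $b\gg\varepsilon$, this becomes $R-1\ge\Lambda^{-2}$. See Appendices A.1–A.3.

The theorem is also a lower bound on shift. Let $1<R<2$ and $\Lambda<(R-1)^{-1/2}$. Any network that turns sufficiently weak features into a fixed advantage must violate $\Lambda$-balance at some layer.

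**Corollary 4.1.1.** *For any $1\le\Lambda<\Lambda'$ and $\delta>0$, there is a model satisfying Assumptions 1–3 in which every $\Lambda$-balanced network has test accuracy at most $\delta$, while some $\Lambda'$-balanced network has test accuracy at least $1-\delta$.*

*Proof.* Fix $R$ strictly between the two thresholds and any even density $p$. Set $\theta=1/q$ and $d=q^2Rp$. Choose $q$ so large that $1/q\le\delta/2$ and the error bound in (b) for $\Lambda'$ is at most $\delta$. That bound does not involve $\varepsilon$. Now take Gaussian features weak enough that (a) and (2) give accuracy at most $\delta$ for $\Lambda$. ∎

### 4.3 Exact and approximate invariance

Call a network *invariant* if no $Q^{(k)}_{y,x}$ depends on $x$. Call it *mono-directional* if every node applies the age-zero rule to its older neighbors, with ages measured relative to its own. This is the edge selection used by IMPaCT's MMP.

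**Theorem 4.2.**

*(a) Let $R<2$. Suppose $\mathrm{TV}(Q^{(k)}_{y,x},Q^{(k)}_{y,0})\le\delta$ for all $y$, $x$ and $k<K$. Then $J_K(0)\le C(q,R)(\varepsilon+\delta)$. This holds even if training nodes use their own labels in (1).*

*(b) Every mono-directional network is invariant, and every invariant network has the same laws as a mono-directional one. Mono-directional belief propagation attains the bounds of Theorem 4.1 for $\Lambda=1$.*

**Sketch of proof.** Invariance lets us replace the law of each neighbor by that of a test node. The recursion then involves only age zero. See Appendix A.4.

So within (1), aligning whole distributions at every layer is equivalent to discarding all messages from the future.

## 5 Limits of second moment alignment

IMPaCT constrains only two moments. For linear networks with affine read-outs, this already has the full cost.

Call a network *linear* if each $\Phi_k$ is affine in $\xi$ and the $X_i^{(k)}$, and all representations are square-integrable. The coefficients may depend on $k$, $x$, all neighbor ages and $\omega$. This includes the normalized averages of PMP and MMP.

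Let $J^{\rm lin}$ be the fraction of the variance of $S_Y$ explained by its best affine predictor. In this section $\varepsilon$ denotes $J^{\rm lin}(\xi)$, which we assume is positive.

**Definition 5.1.** Let $\Gamma_k(x)$ be the covariance of $X^{(k)}$ at age $x$, with all classes pooled. For $\alpha\ge1$, a network is *$\alpha$-aligned* if, at every layer, its class means do not depend on age and $\Gamma_k(0)\preceq\alpha^2\Gamma_k(x)$ for all $x$.

When the means are aligned, it suffices that this inequality holds for each within-class covariance. Thus any bound $\alpha\ge1$ on the constants $\alpha_t^{(k)}$ of IMPaCT's Lemma 1 will do, whenever its moment identities hold exactly. PNY and layerwise JJNorm aim for $\alpha=1$.

**Theorem 5.1.**

*(a) If $R<1+\alpha^{-4}$, every $\alpha$-aligned linear network satisfies*
$$J^{\rm lin}_K(0)\le\chi(R,\alpha^2)\,\varepsilon$$
*for every depth and every $\varepsilon$. For $\alpha=1$, this holds even if training nodes apply corrections that depend on their own labels.*

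*(b) If $R>1+\alpha^{-4}$, some $\alpha$-aligned linear network has $J_K^{\rm lin}(0)\ge\kappa/\alpha^2$, where $\kappa$ is as in Theorem 4.1 with $\Lambda=\alpha^2$.*

**Sketch of proof.** Linear information depends on only two moments and is exactly subadditive over conditionally independent inputs. The argument for Theorem 4.1 then applies with no error term. See Appendix A.5.

Letting $\alpha\to\infty$ shows that aligning only the means still allows amplification for every $R>1$. Aligning the covariances as well moves the threshold to $2$.

## 6 Examples

### 6.1 Integer timestamps

IMPaCT's synthetic graphs have integer timestamps and geometric decay. Take ages in $\{0,1,2,\dots\}$, replace integrals over ages by sums, and let
$$p(\tau)=\frac{1-\gamma}{1+\gamma}\,\gamma^{|\tau|},\qquad0<\gamma<1.$$

**Theorem 6.1.** *If $R<1+\gamma\Lambda^{-2}$, then $J^*(\Lambda)=O(\varepsilon)$. If $R>1+\frac{(1+\gamma)^2}4\Lambda^{-2}$, then $J^*(\Lambda)$ is bounded below by a positive constant independent of $\varepsilon$. For $\Lambda=1$, the threshold is exactly $1+\gamma$.*

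**Sketch of proof.** The area identity becomes a trapezoid rule, which is exact on all cells but one. See Appendix A.6.

### 6.2 Self-connections

The next example explains why (1) excludes a node's previous representation. Consider a sum-aggregation network
$$h_v^{(k+1)}=\phi_k\Big(x_v,\ \xi_v,\ \sum_{i\in\mathcal N_v}h_i^{(k)}\Big)$$
on a simple graph. Its values lie in a finite abelian group $\mathbb G$, as in fixed-point arithmetic, and $h_v^{(0)}$ is a function of $\xi_v$.

**Proposition 6.2.** *If nodes may read their own previous representation, a randomized network of the same depth computes $h^{(K)}$ with exactly invariant hidden layers.*

*Proof.* We use a one-time pad. Draw independent uniform keys $n_v^{(k)}\in\mathbb G$. Set $X_v^{(0)}=(h_v^{(0)},n_v^{(0)},0)$, and for $0<k<K$ set
$$X_v^{(k)}=\Big(h_v^{(k)}+n_v^{(k-1)},\ \ n_v^{(k)},\ \ \sum_{i\in\mathcal N_v}n_i^{(k-1)}\Big).$$
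An isolated node instead puts an unused uniform element in the third entry.

A node recovers $\sum_ih_i^{(k)}$ by summing its neighbors' first entries and subtracting its own third entry. The second entries and a fresh key supply the rest of the update. Given the graph, labels, ages and features, each $X_v^{(k)}$ with $0<k<K$ is uniform on $\mathbb G^3$. ∎

With self-connections, then, invariance of the hidden marginals places no restriction on what these networks compute.

## 7 Conclusions

For networks of the form (1) with continuous timestamps, the threshold under imbalance $\Lambda$ is $1+\Lambda^{-2}$. Exact layerwise invariance doubles the required signal strength, while allowing a factor of two in information removes three quarters of that penalty. The loss arises because aligned representations are passed on to later layers. This favors aligning covariances only at the output, as the final-layer version of JJNorm does.

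**Limitations.** The results concern the tree recursion with symmetric classes and weak features, and we report no experiments. CBP needs the model parameters. Training labels are not inputs, except where stated. We do not settle the critical case $R=R_c$, or the exact threshold for integer timestamps when $\Lambda>1$.

## References

Anonymous. IMPaCT GNN: Imposing invariance with message passing in chronological split temporal graphs. Manuscript under review.

A. Baranwal. The value of depth in message passing on sparse graphs: A Kesten–Stigum dichotomy. arXiv:2607.16676, 2026.

Z. Chen, L. Li, and J. Bruna. Supervised community detection with line graph neural networks. *ICLR*, 2019.

W. Evans, C. Kenyon, Y. Peres, and L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 2000.

U. Frisch and H. Frisch. Non-LTE transfer: $\sqrt\epsilon$ revisited. *Mon. Not. R. Astron. Soc.*, 1975.

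A. Ghasemian, P. Zhang, A. Clauset, C. Moore, and L. Peel. Detectability thresholds and optimal algorithms for community structure in dynamic networks. *Phys. Rev. X*, 2016.

Y. Gu and Y. Polyanskiy. Uniqueness of BP fixed point for the Potts model and applications to community detection. arXiv:2303.14688, 2023.

S. Heimlicher, M. Lelarge, and L. Massoulié. Community detection in the labelled stochastic block model. arXiv:1209.2910, 2012.

S. Janson and E. Mossel. Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.*, 2004.

H. Kesten and B. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*, 1966.

S. Kudekar, T. Richardson, and R. Urbanke. Wave-like solutions of general one-dimensional spatially coupled systems. arXiv:1208.5273, 2012.

J. Y. Park, S. Park, and H. Park. STAMP: Symmetric temporal averaging message passing for domain adaptation in chronologically split graphs. arXiv:2411.10957, first posted 2024.

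E. Sparre Andersen. On the fluctuations of sums of random variables II. *Math. Scand.*, 1954.

H. Zhao, R. Tachet des Combes, K. Zhang, and G. Gordon. On learning invariant representation for domain adaptation. arXiv:1901.09453, 2019.

H. Zhao, C. Dan, B. Aragam, T. Jaakkola, G. Gordon, and P. Ravikumar. Fundamental limits and tradeoffs in invariant representation learning. arXiv:2012.10713, 2020.

Q. Zhu, Y. Jiao, N. Ponomareva, J. Han, and B. Perozzi. Explaining and adapting graph conditional shift. arXiv:2306.03256, 2023.

## A Appendix

### A.1 Information after one layer

Put $z_k(x)=\varepsilon+RPJ_k(x)$. By Jensen's inequality, every network has $J_{k+1}\le\tilde J_{k+1}$.

**Lemma A.1.** *Write $z=z_k(x)$ and $\tilde J=\tilde J_{k+1}(x)$.*

*(i) If $z\le q^{-2}$, then $\tilde J\le z(1+3q\sqrt z)$.*

*(ii) If the layer-$k$ representations are symmetric, then $\tilde J\ge z/(1+z)$.*

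*(iii) If they are symmetric and $|\theta|\le1/q$, the posterior mode has error at most $qe^{-q(z-\varepsilon)/16}$.*

*Proof.* Let $\bar Q_{\tilde x}=\frac1q\sum_yQ^{(k)}_{y,\tilde x}$, and let $H$ be the posterior mean attached to a representation of age $\tilde x$. By Bayes' rule, $Q^{(k)}_{y,\tilde x}$ has density $1+\langle S_y,H\rangle$ with respect to $\bar Q_{\tilde x}$. Under $\bar Q_{\tilde x}$, $H$ has mean zero.

Let $\nu=d(\tilde x-x)\,\mathrm d\tilde x\,\bar Q_{\tilde x}(\mathrm dX)$. Given $Y=y$, summing over neighbor labels shows that the pairs $(x_i,X_i^{(k)})$ form a Poisson process with intensity
$$\nu_y=(1+\theta\langle S_y,H\rangle)\,\nu.$$
All these measures have the same finite mass.

Let $\mathbb E_0$ refer to a Poisson process of intensity $\nu$ together with an independent feature drawn from its marginal law. The likelihood ratio of label $y$ against this reference is $L_y$ from (3).

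*(i)* Define
$$C_0=\mathbb EH_0H_0^\top,\qquad C_1=\int\theta^2HH^\top\mathrm d\nu,\qquad Z_{yy'}=S_y^\top(C_0+C_1)S_{y'}.$$
The matrix $Z$ is positive semidefinite, its entries sum to zero, and its trace is $\zeta=q(q-1)z\le1$. Hence $\sum_{y,y'}Z_{yy'}^2\le\zeta^2$. The exponential formula for Poisson processes gives
$$\mathbb E_0L_yL_{y'}=(1+S_y^\top C_0S_{y'})\exp(S_y^\top C_1S_{y'})\le e^{Z_{yy'}}\le1+Z_{yy'}+Z_{yy'}^2.$$
Put $\bar L=\frac1q\sum_yL_y$ and $V=\frac1q\sum_y(L_y-\bar L)^2$. Since $\mathbb E_0\bar L=1$,
$$\mathbb E_0V\le(\zeta+\zeta^2)/q,\qquad\mathbb E_0(\bar L-1)^2\le\zeta^2/q^2.$$

The posterior is $L_y/(q\bar L)$. Therefore $\|\tilde H\|^2=V/\bar L^2\le q$ and $(q-1)\tilde J=\mathbb E_0[V/\bar L]$, with $0/0=0$. Moreover,
$$V/\bar L=V+(V/\bar L)(1-\bar L)\le V+\sqrt{qV}\,|1-\bar L|.$$
By Cauchy–Schwarz,
$$(q-1)\tilde J\le\frac\zeta q\big(1+\zeta+\sqrt{2\zeta}\big)\le(q-1)z(1+3q\sqrt z).$$

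*(ii)* Let $H$ be the posterior mean of a symmetric representation with information $J$, and let $Y'$ be its node's label. Orthogonality and symmetry give $\mathbb EHS_{Y'}^\top=\mathbb EHH^\top=J\Pi$. Since $q\,\mathbb 1\{Y'=y\}=1+\langle S_y,S_{Y'}\rangle$, it follows that
$$\mathbb E[H\mid Y'=y]=JS_y,\qquad\mathbb E\|H\|^2=(q-1)J.\tag{5}$$

Let $f=H_0+\sum_{i\ge1}\theta_iH_i$. Equation (5) and the mean and variance formulas for Poisson sums give
$$\mathbb E[f\mid Y]=zS_Y,\qquad\mathbb E\operatorname{tr}\operatorname{Cov}(f\mid Y)\le(q-1)z.$$
Thus $\mathbb E\langle S_Y,f\rangle=(q-1)z$ and $\mathbb E\|f\|^2\le(q-1)(z+z^2)$. The predictor $f/(1+z)$ therefore explains at least a fraction $z/(1+z)$ of the variance of $S_Y$.

*(iii)* Put $z'=z-\varepsilon$, so that $C_1=z'\Pi$. For $y'\ne y$, let $j=\theta\langle S_y-S_{y'},H\rangle$, and let $D$ be the sum of $j$ over all neighbors. We have $|j|\le q|\theta|\le1$ and $\nu_y\le2\nu$. Hence
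$$\int j\,\mathrm d\nu_y=qz',\qquad\int j^2\,\mathrm d\nu_y\le4qz'.$$
Using $e^t\le1+t+t^2$ for $|t|\le1$,
$$\mathbb P(D\le0\mid Y=y)\le\exp\int(e^{-j/8}-1)\,\mathrm d\nu_y\le e^{-qz'/16}.$$
A union bound over $y'$ proves the error bound for the rule that maximizes $\langle S_y,\sum_{i\ge1}\theta_iH_i\rangle$. The posterior mode does at least as well. ∎

### A.2 The capped profile

**Lemma A.2.** *For $s,r,b>0$, let $Tf=\min\{b,s+rPf\}$ on $[0,\infty)$. The iterates $T^n0$ increase to a nondecreasing fixed point $u$, and*
$$\beta:=\sup u=\min\Big\{b,\frac s{(1-r)_+}\Big\},\qquad u(0)^2=\min\{\beta^2,\ 2s\beta+(r-1)\beta^2\}.$$

*Proof.* Extend functions by zero to negative ages, so that $Pf=p*f$. The map $T$ is monotone and preserves nonnegative nondecreasing functions. Monotone convergence gives the fixed point. Letting $x\to\infty$ gives $\beta=\min\{b,s+r\beta\}$, whose only nonnegative solution is the stated one.

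Put $a=u(0)$, $w=p*u$ and $F(t)=\min\{\beta,s+rt\}$. The function $w$ is continuous, and $u=F(w)$ on $[0,\infty)$.

If $a=\beta$, then $w(0)=\beta/2$, so $\beta\le s+r\beta/2$. This is equivalent to $\beta^2\le2s\beta+(r-1)\beta^2$, and the formula holds.

Now suppose $a<\beta$, so that $a=s+rw(0)$. Take independent variables $U,U',\tau$, where $U$ and $U'$ have distribution function $u/\beta$ and $\tau$ has density $p$. Put $W=U+\tau$. The variable $W-U'$ is symmetric and has no atoms, so
$$\mathbb Eu(W)=\beta\,\mathbb P(U'\le W)=\beta/2.$$

The distribution function of $W$ is $w/\beta$, so $w(W)$ is uniform on $[0,\beta]$. The events $\{W\ge0\}$ and $\{w(W)\ge w(0)\}$ agree up to a null set. Consequently,
$$\int_{w(0)}^\beta F(t)\,\mathrm dt=\frac{\beta^2}2.\tag{6}$$
Direct integration gives
$$\int_{w(0)}^\beta F(t)\,\mathrm dt=\frac{\beta^2-a^2}{2r}+\beta\Big(\beta-\frac{\beta-s}r\Big).\tag{7}$$
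Equating (6) and (7) yields $a^2=2s\beta+(r-1)\beta^2$. ∎

### A.3 Proof of Theorem 4.1

#### A.3.1 The bound for all networks

Let $R<R_c$. Fix $\eta\in(0,1]$ with $r=(1+\eta)R<R_c$, and put $s=(1+\eta)\varepsilon$. Take $\varepsilon$ small enough that
$$\varepsilon+R\Lambda s\,\chi(r,\Lambda)\le\Big(\frac{\eta}{3q}\Big)^2.\tag{8}$$
For a $\Lambda$-balanced network, let
$$a_m=\max_{k\le m}J_k(0),\qquad b_m=\max_{k\le m}\sup_xJ_k(x),$$
so that $b_m\le\Lambda a_m$. We prove $a_m\le s\chi(r,\Lambda)$ by induction on $m$.

The induction hypothesis and (8) give $z_k\le(\eta/(3q))^2$ for all $k<m$. When $m=0$ there is nothing to check here. Lemma A.1(i) then gives
$$J_{k+1}\le\min\{b_m,\ s+rPJ_k\}\qquad(k<m).$$

Let $u$ and $\beta$ come from Lemma A.2 with parameters $(s,r,b_m)$. Since $J_0\le\min\{b_m,s\}\le u$, monotonicity gives $J_k\le u$ for all $k\le m$. Hence
$$a_m\le u(0)\le\beta\le b_m\le\Lambda a_m,\qquad a_m^2\le2s\beta+(r-1)\beta^2.$$
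Write $\beta=\lambda a_m$ with $\lambda\in[1,\Lambda]$. Then
$$a_m\big(1+(1-r)\lambda^2\big)\le2s\lambda.$$
The bracket is positive because $r<R_c$, which completes the induction. Letting $\eta\to0$ gives $\limsup_{\varepsilon\to0}J^*(\Lambda)/\varepsilon\le\chi(R,\Lambda)$.

#### A.3.2 The bound attained by CBP

**Lemma A.3.** *Let $0<b\le\eta<1$, $s=(1-\eta)^2\varepsilon$ and $r=(1-\eta)^2R$. Suppose the profile of Lemma A.2 satisfies $\beta\le\Lambda u(0)$. Then CBP has $J_k\ge u$ for all $k\ge\eta^{-1}\log(1/\varepsilon)$.*

*Proof.* We show that $J_k\ge c_ku$, where $c_k=\min\{1,\varepsilon(1-\eta)^{-k}\}$. This holds for $k=0$ because $u\le1$. If it holds for $k$, then
$$(1-\eta)z_k\ge\frac{s+rc_kPu}{1-\eta}\ge\frac{c_ku}{1-\eta}.$$
We also have $z/(1+z)\ge\min\{\eta,(1-\eta)z\}$ and $\eta\ge u$. Lemma A.1(ii) therefore gives $\tilde J_{k+1}\ge c_{k+1}u$.

In particular, $\Lambda\tilde J_{k+1}(0)\ge c_{k+1}\beta\ge c_{k+1}u$. Equation (4) completes the induction. Finally, $c_k=1$ for $k\ge\eta^{-1}\log(1/\varepsilon)$. ∎

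*Part (a).* Fix $\eta\in(0,1)$, and take $s,r$ as in Lemma A.3. Let $\lambda$ attain $\chi(r,\Lambda)$, and set $a=s\chi(r,\Lambda)$ and $b=\lambda a$. For small $\varepsilon$ we have $b\le\eta$.

Since $(1-r)\lambda^2\le1$, we have $(1-r)b\le s$, so $\beta=b$. Also $2sb+(r-1)b^2=a^2$, so $u(0)=a$. Lemma A.3 now gives
$$J^*(\Lambda)\ge(1-\eta)^2\varepsilon\,\chi\big((1-\eta)^2R,\Lambda\big).$$
Let $\varepsilon\to0$ and then $\eta\to0$. All smallness conditions on $\varepsilon$ depend only on $q,R,\Lambda$ and $\eta$, which gives the stated uniformity.

*Part (b).* Take $b=\eta=\kappa$. Then $r=R_c>1$ and $\beta=\kappa$. Lemma A.2 gives $u(0)\ge\kappa\sqrt{R_c-1}=\kappa/\Lambda$. Lemma A.3 applies, and $J_K\ge\kappa/\Lambda$ at every age.

It follows that $z_K(0)-\varepsilon\ge R\kappa/(2\Lambda)\ge\kappa/(2\Lambda)$. Lemma A.1(iii) gives the error bound, since test nodes are never dropped. ∎

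### A.4 Proof of Theorem 4.2

*(a)* The quantity $(q-1)(1-J)$ is the minimum of $\mathbb E\|S_Y-f(X)\|^2$ over maps $f$ into the convex hull of the $S_y$. This loss lies in $[0,2q]$. Hence, for $k<K$,
$$J_k(x)\le J_k(0)+\frac{2q\delta}{q-1}\le J_k(0)+4\delta.$$

Choose $\eta\in(0,1]$ with $\rho=(1+\eta)R/2<1$, and put
$$M=\frac{(1+\eta)(\varepsilon+4\delta)}{1-\rho}.$$
Suppose first that $M\le(\eta/(3q))^2$. If $J_k(0)\le M$, then
$$z_k(0)\le\varepsilon+4\delta+RM/2=M/(1+\eta),$$
and Lemma A.1(i) gives $J_{k+1}(0)\le M$. Since $J_0(0)\le M$, induction gives $J_K(0)\le M$. In the remaining case, $J_K(0)\le1\le(3q/\eta)^2M$.

Only the update at age zero was used. A neighbor that reads its own label remains conditionally independent of the others, so the argument also covers such updates.

*(b)* Suppose the layer-$k$ laws do not depend on age. The older neighbors of any node, with their relative ages and representations, then have the same law as the neighbors of a test node with the same label. Applying the age-zero rule to them reproduces the test node's output law. Induction proves the first two claims.

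For the last claim, the profile in Lemma A.3 is constant when $\Lambda=1$. Its induction then needs Lemma A.1 only at age zero, where mono-directional belief propagation uses the whole input. ∎

### A.5 Proof of Theorem 5.1

*Alignment implies balance.* Let $B=\operatorname{Cov}(X^{(k)},S_Y)$. It is determined by the class means, so it does not depend on age. Least squares gives
$$(q-1)J_k^{\rm lin}(x)=\sup_A\big\{2\operatorname{tr}(AB)-\operatorname{tr}(A\Gamma_k(x)A^\top)\big\}.$$
Using $\Gamma_k(x)\succeq\alpha^{-2}\Gamma_k(0)$ and rescaling $A$ gives $J_k^{\rm lin}(x)\le\alpha^2J_k^{\rm lin}(0)$.

*Subadditivity.* We claim that
$$J_{k+1}^{\rm lin}\le\varepsilon+RPJ_k^{\rm lin}.\tag{9}$$
Condition on $\omega$ and the neighbor ages, which are independent of $Y$. The output is then affine in $X_0=\xi,X_1,\dots,X_n$, and these inputs are independent given $Y$.

Work in $\mathbf 1^\perp$, where $S_Y$ has identity covariance. After centering, write $X_i=A_iS_Y+N_i$ with $\mathbb E[N_i\mid Y]=0$. The $N_i$ are mutually uncorrelated. We may assume their covariances are invertible, by adding independent noise and then letting it vanish.

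Put $G_i=A_i^\top\operatorname{Cov}(N_i)^{-1}A_i$ and $G=\sum_iG_i$. The variance explained by all inputs together is
$$\operatorname{tr}G(I+G)^{-1}=\sum_i\operatorname{tr}G_i(I+G)^{-1}\le\sum_i\operatorname{tr}G_i(I+G_i)^{-1}.$$
The $i$-th term on the right is the variance explained by $X_i$ alone. For $i=0$ it is $(q-1)\varepsilon$. For $i\ge1$ it is $(q-1)\theta_i^2J_k^{\rm lin}(x_i)$, because $\operatorname{Cov}(X_i,S_Y)=\theta_i\operatorname{Cov}(X_i,S_{y_i})$. Averaging over the ages proves (9).

*(a)* Repeat A.3.1 with $s=\varepsilon$, $r=R$ and $\Lambda=\alpha^2$, using (9) in place of Lemma A.1(i). No smallness condition is needed.

For $\alpha=1$, inequality (9) at age zero already gives $J_{k+1}^{\rm lin}(0)\le\varepsilon+\frac R2J_k^{\rm lin}(0)$, whatever corrections the training nodes apply. Hence $J_K^{\rm lin}(0)\le\varepsilon/(1-R/2)=\chi(R,1)\varepsilon$.

*(b)* Identity (5) also holds for best affine predictors, with $J^{\rm lin}$ in place of $J$. Modify CBP so that $H_0$ and the $H_i$ are best affine predictors. Let $\tilde H$ be the best affine predictor of $S_Y$ from $f=H_0+\sum_{i\ge1}\theta_iH_i$, and compute the dropout probabilities from $J^{\rm lin}$.

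Dropout is multiplication by an independent scalar, so this network is linear. Equation (4), Lemma A.1(ii) and Lemma A.3 hold for $J^{\rm lin}$ with the same proofs. They give $J_K^{\rm lin}(0)\ge\kappa/\alpha^2$ for large $K$.

Finally, divide each representation with $k\ge1$ by $J_k^{\rm lin}(x)$, a scaling that its receiver can undo. By (5), the class means become $S_y$. The pooled covariance becomes $\Pi/J_k^{\rm lin}(x)$. Balance therefore implies that the network is $\alpha$-aligned. ∎

### A.6 Proof of Theorem 6.1

Lemmas A.1 and A.3, the construction of $u$, and the formula for $\beta$ are unchanged. Only the value $a=u(0)$ must be recomputed. We keep the notation of A.2.

Suppose $a<\beta$. Symmetry of $W-U'$ now gives $\mathbb E[u(W)+u(W-1)]=\beta$, that is,
$$\sum_{x\ge0}\frac{u(x)+u(x-1)}2\big(w(x)-w(x-1)\big)=\frac{\beta^2}2.$$
Since $w(-1)=\gamma w(0)$, the term $x=0$ equals $(1-\gamma)a(a-s)/(2r)$.

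The other terms form a trapezoid rule for $\int_{w(0)}^\beta F$. The function $F$ is concave and piecewise linear, with one slope change of size $r$. The rule therefore underestimates the integral by some $E\in[0,r\Delta^2/8]$, where $\Delta$ is the largest cell length. Using (7),
$$\gamma a^2+(1-\gamma)sa+2rE=2s\beta+(r-1)\beta^2.\tag{10}$$

*Below the threshold.* Equation (10) gives
$$\gamma a^2\le2s\beta+(r-1)\beta^2.$$
This also holds when $a=\beta$, because then $\beta\le s+r\beta/(1+\gamma)$. The induction in A.3.1 now runs with $\chi(r,\Lambda)$ replaced by
$$\max_{1\le\lambda\le\Lambda}\frac{2\lambda}{\gamma+(1-r)\lambda^2}.$$
The denominator is positive for $r<1+\gamma\Lambda^{-2}$, which proves the first claim.

*Above the threshold.* Let $r>1$, so that $\beta=b$ and $u=F(w)\ge w$ on $x\ge0$. For the geometric kernel,
$$\gamma\big(w(x+1)-2w(x)+w(x-1)\big)=(1-\gamma)^2\big(w(x)-u(x)\big).$$
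The right side is nonpositive for $x\ge0$, so the increments of $w$ are nonincreasing there. If $a<\beta$, this gives
$$\Delta\le w(0)-w(-1)\le(1-\gamma)a/r,$$
and hence $2rE\le(1-\gamma)^2a^2/4$. Since $(1-\gamma)sa\le2s\beta$, equation (10) implies
$$\frac{(1+\gamma)^2}4\,a^2\ge(r-1)\beta^2.$$
For $r=1+\frac{(1+\gamma)^2}4\Lambda^{-2}$, this gives $\beta\le\Lambda a$. The same inequality is immediate if $a=\beta$. Whenever $R>r$, Lemma A.3 with $b=\eta=1-\sqrt{r/R}$ gives $J^*(\Lambda)\ge\eta/\Lambda$.

For $\Lambda=1$, take $r=1+\gamma$ instead. Monotonicity of $u$ gives $Pu(0)\ge a/(1+\gamma)$, so $a\ge\min\{b,s+a\}$ and therefore $a=b$. Lemma A.3 then applies for every $R>1+\gamma$, matching the first claim. ∎
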